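# Bend Propagation under Sensory Feedback in an Octopus Arm Reaching for a Distant Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. observed in simulation that a bearing feedback law, switched off beyond the point closest to the target, makes a model octopus arm propagate a bend. This paper proves bend propagation for a distant stationary target in two regimes. When rotational damping dominates, the closed loop reduces to a conservation law with a free boundary. For every gain, every strict taper and every hooked initial shape, a bend then reaches the tip in finite time. The inertial rod equations with a smoothed cut-off converge to this motion, and its speed is explicit at high gain. On a long exponentially tapered arm whose base points at the target, a class of straight-tailed hooks approaches a common shape determined by the gain and the tail angle. The closest point then follows the classical pursuit path. In the second regime translational damping suffices: under explicit inequalities, and for weak quadratic drag, the inertial equations of an infinite exponentially tapered ribbon have an exact traveling hairpin.

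## I. Introduction

An octopus reaches by sending a bend down its arm [1]. The movement is stereotyped, is accompanied by a wave of muscle activity [2], and can be evoked in an arm disconnected from the brain [3]. A model of it should explain what keeps the bend sharp, what sets its speed, and why different reaches look alike.

Wang, Halder, Gribkova, Gillette, Gazzola and Mehta [4] proposed that sensory feedback is enough. Each cross section exerts a couple proportional to the sine of the target bearing, and the muscles are silent beyond the point closest to the target. Their analysis concerns the equilibrium, and their evidence for bend propagation is numerical. They also hypothesize that the closest point performs classical pursuit, that is, heads straight for the target [4, Remark 6]. The present paper analyzes the moving bend itself.

### A. Earlier work on traveling bends

**1) Prescribed activation:** The computational model of [5] drives the bend with a stiffening wave of given speed. The reduced model of [6] prescribes this wave and also the form of the curvature profile.

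**2) Sensory feedback:** The sequels [7], [8] to [4] add neural dynamics and, in [8], sensing models. Their analytical results address rest states and stability. We know of no proof that any of these feedback laws propagates a bend.

**3) Other mechanisms:** Waves on passive tapered rods are studied in [9] and compared with octopus reaching in [10]. Waves driven by nonreciprocal couples are studied in [11]. These mechanisms involve no target.

### B. Contributions

The target is stationary and lies at or near infinity. This is the setting proposed for the bend propagation primitive in [4, Sec. IV-C].

1) In the limit of dominant rotational damping, the discontinuous law is well posed for hooked initial shapes on any strictly tapered arm. At every gain it carries a bend to the tip in finite time, with curvature at least the gain (Theorem 1). The inertial model with a smoothed cut-off converges to this motion (Theorem 2).

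2) In that limit and at high gain, the speed of the bend is found explicitly. Under a convexity condition that cones satisfy, so is the shape behind it (Theorem 3).

3) In the same damping limit, stereotypy and the classical pursuit path are proved at every gain, for exponential taper, an aligned base and a class of straight-tailed hooks (Theorem 4).

4) Dominant rotational damping is not necessary. An infinite exponentially tapered ribbon with inertia, enough translational damping and gain, and weak drag carries an exact traveling hairpin (Theorem 5).

Secs. II and III set up the model and the control. Sec. IV states the results, Sec. V relates them to [4], and Sec. VI concludes. Proofs are in the appendices.

## II. Mathematical Model of the Arm

As in [4], the arm is a planar inextensible and unshearable rod with arc-length $s\in[0,L]$, centerline $\mathbf r$ and angle $\theta$. Write $\mathbf r_s=\mathbf a=(\cos\theta,\sin\theta)$, $\mathbf b=(-\sin\theta,\cos\theta)$ and $\kappa=\theta_s$. With bending stiffness $B=EI$, internal force $\mathbf n$ and muscle couple $u$, the dynamics are

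$$
\begin{aligned}
\varrho A\,\mathbf r_{tt}&=\mathbf n_s-\zeta_1\mathbf r_t+\mathbf f^{\rm drag},\\
\varrho I\,\theta_{tt}&=(B\theta_s+u)_s+\mathbf n\cdot\mathbf b-\zeta_2\theta_t .
\end{aligned}\tag{1}
$$

Here $\mathbf f^{\rm drag}=-d_1v_1|v_1|\mathbf a-d_2v_2|v_2|\mathbf b$, where $\mathbf r_t=v_1\mathbf a+v_2\mathbf b$. The boundary conditions are

$$\mathbf r=0,\ \ \theta=\theta_b\ \text{ at } s=0,\qquad \mathbf n=0,\ \ B\theta_s+u=0\ \text{ at } s=L.\tag{2}$$

The two damping coefficients share one symbol in [4]. They are separated here because their units differ.

Except in Sec. IV-D, the coefficients are smooth in $s$, with $\varrho A,\varrho I,B>0$ and $\zeta_1,d_1,d_2\ge0$. The coefficient $\zeta_2>0$ is constant, and the arm is *strictly tapered*: $B'<0$ on $[0,L]$.

## III. Sensorimotor Control

### A. The feedback law

Place the target at $\rho_0\mathbf e_1$, with $2L\le\rho_0\le\infty$, and let $\alpha$ be its bearing relative to $\mathbf a$. If $\rho_0=\infty$, then $\alpha=-\theta$ and the closest points are the maximizers of $\mathbf r\cdot\mathbf e_1$. The law of [4], with gain $\mu>0$ (denoted $\tilde\mu$ there), is

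$$u=-\mu B\chi\sin\alpha,\tag{3}$$

where $\chi$ is $1$ before the closest point $\bar s(t)$ and $0$ after it.

The closest point is not known in advance to be unique. Following Filippov's convention, we let $\chi(s,t)=\nu_t((s,L])$, where $\nu_t$ is any measurable family of probability measures on the set of closest points.

The simulations in [4] smooth the cut-off. Our *smoothed cut-off* of width $\delta$ is $\chi=\int H((y-s)/\delta)\,\nu_t(dy)$. Here $H$ is smooth and nondecreasing, with $H=0$ on $(-\infty,0]$ and $H=1$ on $[1,\infty)$. It gives $u(L,t)=0$, so (2) agrees with the tip condition of [4].

### B. The closed loop under dominant rotational damping

Write physical time as $\zeta_2t$, and let $\zeta_2,\rho_0\to\infty$. Formally, (1)–(3) become

$$\theta_t=M_s,\qquad M=B(\theta_s+\mu\chi\sin\theta),\qquad \theta(0,t)=\theta_b,\quad M(L,t)=0.\tag{4}$$

Theorem 2 justifies this limit. A *solution* of (4) is a continuous weak solution that is locally in $L^2_tH^1_s$, with the unsmoothed cut-off.

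A *hook* is a smooth initial angle $\theta_0$, with $\theta_0(0)=\theta_b$, such that for some $s_0\in(0,L)$

$$|\theta_0|<\tfrac\pi2\ \text{ on }[0,s_0),\qquad \tfrac\pi2<\theta_0\le\pi\ \text{ on }(s_0,L].$$

Thus the arm first approaches the target and then folds back. Its excess angle is $\Delta=\max(\theta_0-\frac\pi2,0)$.

## IV. Analysis

### A. The bend travels to the tip

**Theorem 1.** For every $\mu>0$, every strict taper and every hook, (4) has exactly one solution. Moreover:

(i) The closest point $\bar s(t)$ is unique and continuous in $t$. There is a time
$$0<t_*\le\frac1{\mu B(L)}\int_0^L\Delta\,ds$$
such that $\bar s<L$ for $t<t_*$ and $\bar s=L$ for $t\ge t_*$.

(ii) For almost every $t<t_*$, the curvature has one-sided limits at $\bar s$, and $\kappa(\bar s+)=\kappa(\bar s-)+\mu\ge\mu$.

(iii) As $t\to\infty$, $\theta$ converges exponentially in $L^1$ to the equilibrium $\theta_e$ given by $\tan(\theta_e/2)=e^{-\mu s}\tan(\theta_b/2)$.

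Part (ii) distinguishes this motion from passive unfolding. However gentle the initial hook is, the bend has curvature at least $\mu$ on its way to the tip.

**Theorem 2.** Fix $\mu$, a hook, all coefficients other than $\zeta_2$, a horizon $t_1$ and a tolerance $\gamma>0$. For every sufficiently small $\delta>0$ there is an $R$ with the following property. If $\zeta_2,\rho_0\ge R$, then (1)–(3) with the smoothed cut-off has a finite-energy solution starting from rest at $\theta_0$. Every such solution $\theta^{\rm full}$ satisfies
$$|\theta^{\rm full}(s,\zeta_2t)-\theta(s,t)|\le\gamma\qquad(0\le s\le L,\ 0\le t\le t_1),$$
where $\theta$ solves (4). Its closest points at time $\zeta_2t$ lie within $\gamma$ of $\bar s(t)$.

The proofs are in Appendices II-A and II-B.

### B. Speed of the bend

Define
$$T(y)=\int_{s_0}^y\frac{\Delta(s)}{B(s)}\,ds\qquad(s_0\le y\le L),$$
and let $\sigma$ be the inverse function of $T$.

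**Theorem 3.** Fix a strict taper and a hook in (4), and let $\mu\to\infty$.

(i) $\mu t_*\to T(L)$, and $\bar s(\tau/\mu)\to\sigma(\tau)$ uniformly on $[0,T(L)]$.

(ii) Ahead of the bend, where $s_0<s<L$ and $0\le\tau<T(s)$, we have $\theta(s,\tau/\mu)\to\theta_0(s)$ locally uniformly.

(iii) Suppose that $B^2$ is convex. Behind the bend, where $s>s_0$ and $T(s)<\tau<T(L)$, locally uniformly
$$\theta(s,\tau/\mu)\to\arcsin\frac{B(y)}{B(s)},\qquad\text{where }\ \tau=T(y)+\int_s^y\frac{dx}{\sqrt{B(x)^2-B(y)^2}}.\tag{5}$$
The last equation has a unique root $y\in(s,\sigma(\tau))$.

The proof is in Appendix II-C. In physical time, the limiting motion in (i) obeys

$$\frac{d\bar s}{dt}=\frac{\mu\,EI(\bar s)}{\zeta_2\,\big(\theta_0(\bar s)-\pi/2\big)}.\tag{6}$$

*Remark 1 (The bend is a shock).* The active couple drops by $\mu EI$ across the closest point, and (6) is the Rankine–Hugoniot condition for this jump. The activation wave therefore needs no prescribed speed.

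*Remark 2 (Taper aims the arm).* By (5), a section behind the bend points nearly at the target exactly when it is much stiffer than the section at $y$. A nearly uniform arm is left nearly perpendicular to the target direction while the bend travels.

### C. Stereotypy and classical pursuit

Let the taper be exponential, with units chosen so that $B=e^{-s}$. For $\theta_\infty\in(\frac\pi2,\pi]$, consider

$$\Theta'=e^{\xi}(\theta_\infty-\Theta)-\mu\sin\Theta\;\mathbb 1\{\Theta<\tfrac\pi2\},\qquad\Theta(-\infty)=0.\tag{7}$$

**Theorem 4.** Problem (7) has a unique solution, which increases from $0$ to $\theta_\infty$. Let $\theta_0$ be a hook with $\theta_b=0$, $0\le\theta_0\le\theta_\infty$, and $\theta_0=\theta_\infty$ for $s\ge s_1$. There is a constant $C$, independent of $L>s_1$ and of $t$, such that the solution of (4) satisfies

$$\|\theta(\cdot,t)-\Theta(\cdot-\log t)\|_{L^1(0,L)}\le C\varpi,\qquad |\mathbf r(\bar s(t),t)-\mathbf r_*-(\log t)\,\mathbf e_1|\le C\sqrt\varpi$$

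whenever $\varpi:=t^{-1/2}+te^{-L}\le1/C$. The vector $\mathbf r_*$ depends only on $\mu$ and $\theta_\infty$.

The proof is in Appendix II-D. The error is small for $1\ll t\ll e^L$, that is, while the bend is far from both ends. During this stage the arm forgets everything about the hook except its tail angle. The closest point stays near a fixed line directed at the target, which is the classical pursuit path.

### D. Traveling bends without dominant rotational damping

Now take $s\in\mathbb R$, $\rho_0=\infty$ and
$$(B,\varrho A,\varrho I,\zeta_1,\zeta_2,d_1,d_2)=e^{-s}(1,m,j,z_1,z_2,k_1,k_2),$$
with nonnegative constants and $z_1>0$. This describes a ribbon of exponentially decreasing width.

**Theorem 5.** Put $c_0=\mu/z_1$ and assume

$$mc_0<z_1,\qquad jc_0\le z_2,\qquad jc_0^2<1,\qquad \mu+z_2c_0>1+mc_0^2.\tag{8}$$

For all sufficiently small $k_1,k_2\ge0$, equations (1) and (3) with the unsmoothed cut-off have a weak solution
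$$\theta=\Theta(s-ct),\qquad\mathbf r=ct\,\mathbf e_1+\int_0^{s-ct}\mathbf a(\Theta)\,d\xi,\qquad 0<c<c_0 .$$
The profile $\Theta$ is Lipschitz and nondecreasing, with $\Theta(-\infty)=0$ and $\Theta(+\infty)=\pi$. The velocity vanishes as $s\to-\infty$, and the force and couple vanish as $s\to+\infty$. The closest set is a point or a segment, and it translates with velocity exactly $c\,\mathbf e_1$.

The proof is in Appendix II-E. With neither rotary inertia nor rotational damping, (8) reduces to $\mu>1+m\mu^2/z_1^2$.

## V. Comparison with the Reported Simulations and Experiments

The arm of [4] is a truncated cone, so $B'<0$ and $B^2$ is convex. Table I of [4] gives both damping terms the value $0.01$. Read this in SI units, and consider a hairpin of radius 1 cm passing mid-arm at 0.1 m/s. Then $\zeta_2|\theta_t|\approx0.1$ N, while drag, inertia and translational damping contribute about $0.01$ N to $\mathbf n$. This estimate motivates (4). It does not show that those parameters meet the threshold of Theorem 2, which is not quantified, or that real tissue is so strongly damped.

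For a nondecreasing hook, the speed (6) decreases along the arm. This is consistent with the falling part of the bell-shaped speed profiles in [2]–[4]. The rising part is not explained here.

## VI. Conclusion and Future Work

For a distant target and in the two regimes studied, the law of [4] propagates a bend and selects its speed. Under dominant rotational damping, the cut-off keeps the bend sharp and, at high gain, the taper aligns the arm behind it. Open problems include nearby or moving targets, the stability of the waves in Theorem 5, and motion dominated by quadratic drag.

## Appendix I. A Comparison Principle

Two standard facts from [12, Ch. VI] are used.

- *Strong maximum principle.* Let $v$ be a continuous weak subsolution of $v_t=(Bv_s)_s+hv_s$, with $h$ bounded. If its maximum over a rectangle is attained inside the top side, then $v$ is constant on the rectangle. A Neumann end is handled by reflection.
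- *Hölder estimate.* Weak solutions of $v_t=(Bv_s+g)_s$ with our initial and boundary data obey a Hölder bound on bounded time intervals. It depends on $g$ only through $\sup|g|$.

Let $V=\{\psi\in H^1(0,L):\psi(0)=0\}$. A *pair* consists of a continuous $\Phi\in L^2_tH^1_s$, with $\Phi(0,\cdot)$ Lipschitz, and a measurable $\chi\in[0,1]$, subject to two conditions.

1. $\chi$ is nonincreasing in $s$. For $s<L$, it equals $1$ where $\Phi<\frac\pi2$ and $0$ where $\Phi>\frac\pi2$.
2. With $M=B(\Phi_s+\mu\chi\sin\Phi)$, there are signed measures $e_t$ on $(0,L]$, of uniformly bounded total variation, such that
$$\langle\Phi_t,\psi\rangle+\int M\psi_s\,ds=\int\psi\,de_t\qquad(\psi\in V).$$

We call $e_t$ the *defect*. Solutions of (4) have zero defect. For piecewise smooth $\Phi$,

$$e_t=(\Phi_t-M_s)\,ds-\sum_x\big(M(x+)-M(x-)\big)\delta_x+M(L-)\,\delta_L.\tag{A-1}$$

A pair is *sharp* if, at each time, $\Phi<\frac\pi2$ to the left of some point of $[0,L]$ and $\Phi>\frac\pi2$ to its right.

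The next lemma adapts the $L^1$ method of [13]. See [14] for fluxes that are discontinuous in the unknown.

**Lemma 1.** Let $\Phi^1,\Phi^2$ be pairs, with $\Phi^2$ sharp. If $v=\Phi^1-\Phi^2\le0$ at $s=0$, then
$$\frac d{dt}\int v_+\,ds\le(e^1_t-e^2_t)(\{v>0\}).$$
The same holds on $[0,\ell]$ if $v(\ell,t)<0$.

*Proof.* Test with $\psi=\min(v_+/\gamma,1)$ and discard $\int Bv_s\psi_s\ge0$. Let $G=\mu B(\chi^1\sin\Phi^1-\chi^2\sin\Phi^2)$, extended by zero beyond $L$. Its variation in $s$ is integrable in $t$. As $\gamma\downarrow0$,
$$-\int G\psi_s\,ds=\int_{(0,L]}\psi\,dG\to\sum\big(G(b-)-G(a+)\big).$$
The sum runs over the components of $\{v>0\}$, with endpoints $a<b$. The term $G(b-)$ is absent for a component containing $L$.

At every other endpoint $\Phi^1=\Phi^2$. If this common value is not $\frac\pi2$, the cut-offs agree nearby and the limit of $G$ is zero. Suppose it is $\frac\pi2$. Condition 1 gives $\chi^1\le\chi^2$ on $\{v>0\}$, so $G(b-)\le0$. Sharpness gives $\chi^2(a+)=0$, so $G(a+)\ge0$. Hence the sum is nonpositive.

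For the local version, extend $\psi$ by zero beyond $\ell$. ∎

The cut-off in (4) is defined by a global maximization. The next lemma shows that, for hooks, it reduces to the local rule $\chi=\mathbb 1\{\theta<\frac\pi2\}$.

**Lemma 2.** Every solution of (4) starting from a hook is a sharp pair. It satisfies $\theta_m\le\theta\le\pi$, where $\theta_m=\min(0,\min\theta_0)>-\frac\pi2$.

*Proof. Step 1 (bounds).* Testing with $(\theta-\pi)_+$ and $(\theta+\pi)_-$ and applying Gronwall's inequality gives $|\theta|\le\pi$.

The function $B\chi$, extended by zero beyond $L$, is nonincreasing. Consider
$$\theta_t=(B\theta_s)_s+\mu B\chi\cos\theta\;\theta_s,\qquad\theta_s(L)=0.$$
By the product rule, $\theta$ is a weak subsolution of this problem where $\theta\ge0$ and a supersolution where $\theta\le0$. In particular $\theta\ge\theta_m$. Since $\theta_b<\frac\pi2$, the strong maximum principle also gives:

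(S) If $\theta\le\frac\pi2$ on $[0,b]\times[t',t]$ with $t'<t$, then $\theta(\cdot,t)<\frac\pi2$ on $[0,b)$.

*Step 2 (the set $\{\theta>\frac\pi2\}$ is a terminal interval).* Let $\theta(a,t_1)>k>\frac\pi2$, and put $\Omega=\{\theta>k,\ t\le t_1\}$. We claim that each point of $\Omega$ is joined to $t=0$ by a continuous graph $s=\Gamma(t)$ inside $\Omega$.

The points that are not so joined form a relatively closed subset of $\Omega$. If it is nonempty, take the earliest point at which $\theta$ attains its maximum over that subset. This point has $t>0$, and a small backward rectangle at it lies in the same subset. The strong maximum principle yields an earlier maximum point, a contradiction.

Take such a graph ending at $(a,t_1)$. Then $\Gamma(0)>s_0$, so we can choose $k'\in(\frac\pi2,k)$ below the minimum of $\theta_0$ on $[\Gamma(0),L]$. As long as $\theta>\frac\pi2$ on $[\Gamma(t),L]$, that interval contains no closest point, and $\chi=0$ on it. Testing with $(k'-\theta)_+\mathbb 1\{s>\Gamma(t)\}$, which vanishes near the graph, gives $\theta\ge k'$ there. By continuity this persists up to $t_1$.

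Thus $\{\theta(\cdot,t)>\frac\pi2\}=(q(t),L]$, with $q=L$ if the set is empty. Since $\cos\theta\ge0$ on $[0,q]$, the closest points form an interval $[p,q]$. If $p<q$, then $\theta=\frac\pi2$ on it.

There are points $b<p$ arbitrarily near $p$ with $\theta(b,t)<\frac\pi2$. This inequality persists at nearby times, and it forces $\theta\le\frac\pi2$ on $[0,b]$ at those times. By (S), $\theta<\frac\pi2$ on $[0,p)$. Hence $(\theta,\chi)$ is a pair.

*Step 3 ($p=q$).* Suppose $p(t_1)<x<x'<\ell:=q(t_1)$ for some $t_1>0$.

If $q(t)\le x'$ for all $t<t_1$ near $t_1$, then $\theta-\frac\pi2$ is a positive solution of $v_t=(Bv_s)_s$ to the right of $x'$. It vanishes at interior points at time $t_1$, which is impossible.

So $q(t')>x'$ for times $t'<t_1$ arbitrarily near $t_1$. Define the stationary sharp pair
$$\Phi=\tfrac\pi2-k(x-s)\ \ (s\le x),\qquad\Phi=\tfrac\pi2+\mu B(x)\int_x^s\frac{dy}{B(y)}\ \ (s\ge x).$$
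For small $k>0$, its flux decreases on $(0,x)$ because $B'<0$. The flux drops at $x$ and is constant afterwards. Thus the defect is nonnegative, and also $\Phi(0)>\theta_b$.

Choose $t'$ so near $t_1$ that $\theta(\cdot,t')\le\Phi$ on $[x,\ell]$ and $\theta(\ell,t)<\Phi(\ell)$ on $[t',t_1]$. This choice is independent of $k$. Lemma 1 gives $\int_0^\ell(\theta-\Phi)_+\le kL^2$ on $[t',t_1]$. Letting $k\downarrow0$ gives $\theta\le\frac\pi2$ on $[0,x]\times[t',t_1]$. Now (S) contradicts $p(t_1)<x$. ∎

## Appendix II. Proofs

### A. Proof of Theorem 1

Uniqueness follows from Lemmas 1 and 2. Existence is proved in Appendix II-B, Steps 1–3, which do not use this theorem.

(i) By Lemma 2, $\bar s(t)$ is the unique maximizer of a jointly continuous function, so it is continuous. A constant $k\in(\max(0,\theta_b),\frac\pi2)$ is a sharp pair with defect $\mu\sin k\,(-B'\,ds+B(L)\delta_L)$. While $\bar s<L$ we have $\theta(L,t)>k$, so Lemma 1 gives
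$$\frac d{dt}\int(\theta-k)_+\le-\mu B(L)\sin k .$$
Letting $k\uparrow\frac\pi2$ gives the stated bound on the first time $t_*$ with $\bar s=L$. At that time $\theta\le\frac\pi2$. This persists by the subsolution property in Lemma 2, Step 1.

(ii) The time-independent function $\theta_0$ is a sharp pair. Lemma 1 therefore gives
$$\|\theta(t+h)-\theta(t)\|_{L^1}\le\|\theta(h)-\theta_0\|_{L^1}\le Ch .$$
So $\theta_t=M_s$ is a finite measure on $(0,L)\times(0,t_*)$.

The variation of a partial derivative is the integral of the variations of the one-dimensional slices. Also, the derivative of a continuous BV function of one variable does not charge a level set [15, Ch. 3]. Slicing at fixed $s$ shows that $|\theta_t|$ does not charge $\{\theta=\frac\pi2\}$. Slicing at fixed $t$ then shows that, for almost every $t$, $M(\cdot,t)$ is BV with no jump at $\bar s$. This is the jump relation for $\kappa$. Finally, $\kappa(\bar s-)\ge0$ because $\theta<\frac\pi2$ on the left.

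(iii) For $t\ge t_*$, the difference $v=\theta-\theta_e$ solves $v_t=(B(v_s+\mu hv))_s$ with zero flux at $L$. Here $0\le h\le1$, since both angles lie in $[-\frac\pi2,\frac\pi2]$.

Let $\psi$ be the first eigenfunction of $-(B\psi')'=\lambda\psi$, $\psi(0)=\psi'(L)=0$, chosen positive. Then $\lambda>0$ and $\psi'\ge0$. Testing with a regularization of $\psi\operatorname{sgn}v$ gives
$$\frac d{dt}\int|v|\psi\le-\int B(|v|_s+\mu h|v|)\psi'\le-\lambda\int|v|\psi .$$
Since $v$ is bounded and $\psi(s)/s$ is bounded below, $\|v\|_{L^1}$ decays exponentially. ∎

### B. Proof of Theorem 2

Use the time variable of (4), and put $\eta=1/\zeta_2$. A *finite-energy solution* has $\theta-\theta_b\in L^\infty_tV$ and $\theta_t\in L^\infty_tL^2_s$ locally in time, and $\theta(\cdot,0)=\theta_0$. It satisfies

$$\iint\Big[-\eta^2(\varrho A\,\mathbf r_t\cdot\mathbf z_t+\varrho I\,\theta_t\psi_t)+(\eta\zeta_1\mathbf r_t-\eta^2\mathbf f^{\rm drag})\cdot\mathbf z+\theta_t\psi+(B\theta_s+u)\psi_s\Big]=0\tag{A-2}$$

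for smooth $\psi$ vanishing at $s=0$ and for large $t$, where $\mathbf z=\int_0^s\psi\mathbf b$. Since $\psi(\cdot,0)$ is free, this includes the start from rest. Norms below are in $L^2(0,L)$.

*Step 1 (energy).* Put $\mathcal E=\frac12\int[\eta^2(\varrho A|\mathbf r_t|^2+\varrho I\theta_t^2)+B\theta_s^2]$. Every finite-energy solution satisfies, for almost every $t$,

$$\mathcal E(t)+\int_0^t\|\theta_t\|^2\le\tfrac12\int B(\theta_0')^2+\int_0^t\!\!\int u_s\theta_t.\tag{A-3}$$

To see this, extend $\theta$ by $\theta_0$ to $t<0$. Test with $J(\omega J\theta_t)$, where $J$ is an even time mollifier and $\omega$ is a time cut-off. The only nonstandard term involves the time derivative of the commutator of $J\omega J$ with $\mathbf b$, applied to $\theta_t$. Since $\mathbf b_t,\theta_t\in L^2$, it tends to zero in $L^1$ by Friedrichs' lemma [16, Lemma II.1]. It is paired with the bounded function $\mathbf r_t$. Damping and drag dissipate energy, and $u(L,t)=0$, so (A-3) follows.

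For $\rho_0\ge2L$ we have $\|u_s\|\le C_\delta(1+\|\theta_s\|)$. Gronwall's inequality bounds $\mathcal E$ and $\int\|\theta_t\|^2$ on bounded time intervals, uniformly in $\eta$ and $\rho_0$.

*Step 2 (existence for the full model).* Restrict $\theta-\theta_0$ to the span of the first $N$ elements of a smooth basis of $V$. Lagrange's equations form a differential inclusion with positive definite mass matrix and upper semicontinuous, compact convex right-hand side. Such inclusions have local solutions [17], and the estimate of Step 1 makes them global.

Along a subsequence, $\theta$ converges locally uniformly and $\nu_t\,dt$ converges weakly. The limit measure is again carried by closest points. Indeed, this property says that the integral of the distance minus its minimum vanishes, which passes to the limit.

The momentum conjugate to each basis element is Lipschitz in $t$, uniformly in $N$. So all momenta converge along a further subsequence. Coercivity of the mass form then gives weak convergence of $\theta_t(\cdot,t)$ for every $t$. Hence $\mathbf r_t=\int_0^s\theta_t\mathbf b$ converges pointwise and boundedly, and every term of (A-2) passes to the limit.

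*Step 3 (limits).* Fix $\delta$, and take any solutions with $\eta\to0$ and $\rho_0\to\infty$. By Step 1 they are equicontinuous, and the terms of (A-2) containing $\eta$ tend to zero. The distance to the target minus $\rho_0$ tends uniformly to $-\mathbf r\cdot\mathbf e_1$. So a subsequence converges locally uniformly to a weak solution of (4) with the smoothed cut-off.

These limits have $|u|\le\mu\max B$. They therefore obey Hölder and $L^2_tH^1_s$ bounds independent of $\delta$. As $\delta\to0$, any sequence of them has a subsequence converging locally uniformly to a solution of (4). The measures $\nu_t$ are handled as in Step 2.

*Step 4 (conclusion).* The solution of (4) is unique, so Step 3 gives the stated uniform approximation. The claim about closest points follows by compactness, because $\bar s(t)$ is unique at every time. ∎

### C. Proof of Theorem 3

Put $\tau=\mu t$ and $\varepsilon=1/\mu$, so that the flux becomes $B(\varepsilon\theta_s+\chi\sin\theta)$.

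*Step 1 (barriers).* Upper signs refer to an upper barrier and lower signs to a lower one. Fix $0<y_+<s_0<y_-<L$, and then a small $\gamma>0$. For each sign, choose a smooth $g_0$ on $[y_\pm,L]$ with
$$\gamma\le\pm(g_0-\Delta)\le3\gamma,\qquad\pm g_0'(L)>0 .$$
Put $g=g_0\pm\gamma\tau$, which is positive for $\tau\le T(L)+1$, and put $\lambda=1\mp\gamma$. Define fronts by
$$\sigma_\pm'=\lambda^2B(\sigma_\pm)/\bar g,\qquad\bar g=g(\sigma_\pm,\tau),\qquad\sigma_\pm(0)=y_\pm .$$
Stop them when $\sigma_+=L$ and $\sigma_-=L-\gamma$, respectively.

To the right of the front, set
$$\Phi_\pm=\tfrac\pi2+g-\bar g\,\omega,\qquad\omega=\exp\Big(-\frac{\lambda(s-\sigma_\pm)}{\varepsilon\bar g}\Big).$$
To the left, set
$$\Phi_+=\tfrac\pi2-k(\sigma_+-s),\qquad\Phi_-=\max\{\tfrac\pi2-K(\sigma_--s),\ \theta_m\}.$$
Here $k>0$ is small and $K=\max|\theta_0'|+\pi\max|B'|/B(L)$. For small $\varepsilon$ both pairs are sharp, and $\Phi_-\le\theta\le\Phi_+$ initially and at the base.

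We check that each part of the defect (A-1) has the sign $\pm$ for small $\varepsilon$.

- To the right of the front, the density is
$$\pm\gamma+O(\varepsilon)+\Big[\pm\frac{\gamma\lambda^2B(\sigma_\pm)}{\varepsilon\bar g}+O\Big(1+\frac{s-\sigma_\pm}\varepsilon\Big)\Big]\omega .$$
The bracket has the required sign for $s-\sigma_\pm\le\sqrt\varepsilon$. Elsewhere $\omega$ is exponentially small.
- The atom at the front is $B(\pm\gamma+O(\varepsilon))$.
- The atom at the tip is $B(\varepsilon g_0'+\lambda\omega)$. For the lower barrier, $\omega$ is exponentially small there.
- On a linear piece of slope $l\in\{k,K\}$, the density is $-l\sigma_\pm'-\varepsilon lB'-lB\cos\Phi-B'\sin\Phi$. For small $k$ it is positive because $B'<0$. For $l=K$ it is negative because $\sigma_-'\ge2B(L)/\pi$ and $\cos\Phi\ge0$.
- The constant piece of $\Phi_-$ and its convex corner contribute nonpositively.

Lemma 1 gives $\Phi_-\le\theta\le\Phi_+$, and so $\sigma_+\le\bar s\le\sigma_-$, each inequality holding until its front is stopped.

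The inverse functions of the fronts have derivative $g/(\lambda^2B)=\Delta/B+O(\gamma)$. Let $\varepsilon\to0$, then $\gamma\to0$, then $y_\pm\to s_0$. This proves (i) and (ii). Since $K$ is fixed, it also shows that, locally uniformly for $s<\sigma(\tau)$ and $\tau<T(L)$,

$$\tfrac\pi2-K(\sigma(\tau)-s)-o(1)\le\theta<\tfrac\pi2.\tag{A-4}$$

*Step 2 (the limit behind the bend).* The characteristics of $\Psi_\tau=(B\sin\Psi)_s$ satisfy
$$\dot X=-B(X)\cos\Psi,\qquad\dot\Psi=B'(X)\sin\Psi .$$
Start them from $(X,\Psi)=(y,\frac\pi2)$ at time $T(y)$. They conserve $B(X)\sin\Psi=B(y)$, which gives (5). The integral in (5) equals
$$\int_0^{y-s}\big(B(y-z)^2-B(y)^2\big)^{-1/2}dz .$$
By convexity of $B^2$ it has positive derivative in $y$. Its derivative in $s$ is negative. Hence the root $y$ is unique, and $X_y>0$ behind the front. On the front $X_y=1$, since $\dot X=0$ there. So (5) defines a solution $\Psi(s,\tau)$ for $s>s_0$ that is smooth up to the front.

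*Step 3 (convergence).* Fix $s_2>s_0$, $\tau_1<T(L)$ and a new small $\gamma>0$. Consider the region $s_2\le s\le\sigma(\tau)-\gamma$, $\tau\le\tau_1$. For small $\varepsilon$ we have $\chi=1$ there, and $v=\theta-\Psi$ solves
$$v_\tau=\varepsilon(Bv_s)_s+B\cos\theta\;v_s+hv+O(\varepsilon),$$
with $h$ bounded independently of $\gamma$ and $\varepsilon$. By (A-4), $|v|\le C\gamma$ on the right boundary. Since $\cos\theta\ge0$, the function
$$e^{\Lambda\tau}\big(C\gamma+\pi e^{-(s-s_2)/\sqrt\varepsilon}\big)$$
is a barrier for $\pm v$ when $\varepsilon$ is small, with $\Lambda$ and $C$ independent of $\gamma$ and $\varepsilon$. Letting $\varepsilon\to0$ and then $\gamma\to0$ proves (iii). ∎

### D. Proof of Theorem 4

*Step 1 (the profile).* In the variables $(\Theta,e^\xi)$, the origin is a saddle of (7) with eigenvalues $-\mu$ and $1$. Its unstable manifold gives the unique solution with $\Theta(-\infty)=0$, and $\Theta\sim\Theta'\sim\theta_\infty e^\xi/(1+\mu)$ as $\xi\to-\infty$.

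At a first zero of $\Theta'$ we would have $\Theta''=e^\xi(\theta_\infty-\Theta)>0$, which is impossible. Since $e^\xi$ is unbounded, $\Theta$ reaches $\frac\pi2$ with positive slope at some $\xi_*$. Afterwards,

$$\theta_\infty-\Theta=(\theta_\infty-\tfrac\pi2)\exp(e^{\xi_*}-e^\xi).\tag{A-5}$$

For large $R$, let $\Theta^R$ vanish for $\xi\le-R$ and solve the equation in (7) for $\xi>-R$. On $[-R,\xi_*]$, the difference $\Theta-\Theta^R$ starts at $O(e^{-R})$. It decays at rate at least $\mu\cos\Theta+e^\xi$, which has a positive lower bound. So $\Theta^R$ crosses $\frac\pi2$ at $\xi_*+O(e^{-R})$, and then obeys the analogue of (A-5). Consequently
$$\|\Theta-\Theta^R\|_{L^1(\mathbb R)}\le Ce^{-R},\qquad0\le\theta_\infty-\Theta^R(\xi)\le Ce^{-\xi}.$$

*Step 2 (comparison).* The function $\Theta(s-\log t)$ has flux $(\theta_\infty-\Theta)/t$. Its defect is therefore just a positive atom at $L$. It is positive at the base and tends to $\theta_\infty$ as $t\downarrow0$. Lemma 1 gives $\theta\le\Theta(s-\log t)$.

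Put $t_0=e^{R+s_1}$ and $\Phi=\Theta^R(s-\log(t+t_0))$. Then $\Phi\le\theta_0$ initially and $\Phi=0$ at the base. Its defect is nonpositive, apart from an atom at $L$ of size at most $Ce^{-L}$. Thus $\|(\Phi-\theta)_+\|_{L^1}\le Cte^{-L}$. Combining the two bounds,
$$\|\theta-\Theta(\cdot-\log t)\|_{L^1}\le Ce^{-R}+\theta_\infty\log(1+t_0/t)+Cte^{-L}.$$
The choice $e^R=\sqrt t$ gives the first estimate.

*Step 3 (the closest point).* By Step 2, the centerlines of $\theta$ and $\Theta(\cdot-\log t)$ differ uniformly by at most $C\varpi$. The $\mathbf e_1$-coordinate of the latter is maximal at $s_*=\log t+\xi_*$, which lies in $(0,L)$ for small $\varpi$. At any other $s$ it is smaller by at least a constant times $\min(1,(s-s_*)^2)$. Hence $|\bar s-s_*|\le C\sqrt\varpi$. The second estimate follows, with
$$\mathbf r_*=\xi_*\mathbf e_1+\int_{-\infty}^{\xi_*}(\mathbf a(\Theta)-\mathbf e_1)\,d\xi .\qquad∎$$

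### E. Proof of Theorem 5

The proof shoots on the speed, as is done for combustion fronts [18].

*Step 1 (profile equations).* Let $0<c\le c_0$ and $\xi=s-ct$. Put $\beta=1-jc^2>0$ and $S=z_2c-jc^2\ge0$. The ansatz gives $\mathbf r_t=c(\mathbf e_1-\mathbf a)$ and $\mathbf r_{tt}=c^2\mathbf a'$.

Write $\mathbf n=e^{-s}(\mathbf N+mc^2\mathbf a)$, with $\mathbf N=N_1\mathbf a+N_2\mathbf b$, and let $\kappa=\Theta'$. For $\Theta\in[0,\pi]$, equations (1) and (3) become

$$\mathbf N'=\mathbf N-\mathbf G(\Theta),\qquad W'=W-N_2-S\kappa,\qquad W=\beta\kappa+\mu\chi\sin\Theta.\tag{A-6}$$

Here $\mathbf N$ and $W$ are continuous, and $\mathbf G=G_1\mathbf a+G_2\mathbf b$ with
$$G_1=z_1c(1-\cos\Theta)+k_1c^2(1-\cos\Theta)^2-mc^2,\qquad G_2=z_1c\sin\Theta+k_2c^2\sin^2\Theta .$$
In particular $N_2'=N_2-G_2-\kappa N_1$. Solutions that are bounded at $+\infty$ satisfy

$$\mathbf N(\xi)=\int_0^\infty e^{-y}\,\mathbf G(\Theta(\xi+y))\,dy,\qquad W(\xi)=\int_0^\infty e^{-y}(N_2+S\kappa)(\xi+y)\,dy.\tag{A-7}$$

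Take $k_2$ so small that $(m+k_2)c_0<z_1$. For $0<\Theta<\pi$, the sinusoid $\vartheta\mapsto\mathbf G(\Theta)\cdot\mathbf b(\vartheta)$ is positive at $\vartheta=0$ and at $\vartheta=\Theta$, and hence between them. By (A-7), on any half-line $[\xi,\infty)$ where $\Theta$ is nondecreasing with values in $[0,\pi)$ and tends to $\pi$,

$$N_2>0,\qquad0<W\le Cc.\tag{A-8}$$

*Step 2 (the passive tail).* For $\chi=0$, consider the equilibrium $\Theta=\pi$, $W=0$, $\mathbf N=\mathbf G(\pi)$. Its eigenvalues are $1$ and the roots of
$$\beta p(p-1)^2+Sp(p-1)+z_1c-G_1(\pi)p .$$
This cubic is positive at $0$ and negative at $1$. So it has one negative root and two positive roots.

Follow the branch $\Theta<\pi$ of the one-dimensional stable manifold backward. By (A-8), $\kappa>0$ along it. It reaches $\frac\pi2$, since a limit $\theta_-\in[\frac\pi2,\pi)$ would give $\liminf\beta\kappa\ge G_2(\theta_-)>0$. Place this crossing at $\xi=0$. The state there depends continuously on $(c,k_1,k_2)$.

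*Step 3 (the closest set).* Continue backward with $\Theta\equiv\frac\pi2$, and put $P=z_1c+k_2c^2$. Then
$$w(y):=W(-y)=P+e^{-y}\big(W(0)-P+(N_2(0)-P)y\big).$$
Call $\ell\ge0$ an *exit* in either of two cases:

- $\ell=0$ and $w(0)>\mu$;
- $w'>0$ on $[0,\ell]$ and $w(\ell)=\mu$.

An exit is unique. It persists, and varies continuously, under small changes of the parameters.

Given an exit, set $\Theta=\frac\pi2$ and $\chi=W/\mu$ on $(-\ell,0)$. Continue backward from $-\ell$ with $\chi=1$. The resulting $\chi$ is nonincreasing and changes only on $[-\ell,0]$. At $-\ell$ the continuation has either $\kappa>0$, or $\kappa=0$ and $\kappa'<0$.

Say that $c$ *overshoots* if there is an exit and $\Theta$ then reaches $0$ at a finite $\xi_0$, with $\kappa>0$ on $(\xi_0,-\ell)$. By (A-8), $\beta\kappa(\xi_0)=W(\xi_0)>0$. So overshooting is an open condition in $(c,k_1,k_2)$.

*Step 4 ($c_0$ overshoots when $k_1=k_2=0$).* Here $P=\mu$ and $\mathbf G=Q\mathbf a-\mu\mathbf e_1$, where $Q=\mu-mc_0^2>0$. As long as the profile is monotone and nonnegative, (A-7) gives
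$$Y:=N_2-\mu\sin\Theta=Q\int_0^\infty e^{-y}\sin\big(\Theta(\xi+y)-\Theta(\xi)\big)\,dy>0 .$$
The formula for $w$ then shows that an exit exists. To its left,
$$\beta\kappa'=(\beta-S-\mu\cos\Theta)\kappa-Y,\qquad Y'=Y-(N_1+\mu\cos\Theta)\kappa .$$
At a zero of $\kappa$ we would have $\kappa'<0$. So $\kappa$ stays positive as $\xi$ decreases.

Suppose $\Theta$ never reaches $0$. Then it has a limit at $-\infty$. There $Y\to0$ and $N_1+\mu\cos\Theta\to Q$. Also $\kappa\to0$, since $\kappa$ is integrable with bounded derivative. The last inequality in (8) says that $Q+S>\beta$. Hence, near $-\infty$,
$$(\beta\kappa+Y)'=\big(\beta-S-Q-\mu\cos\Theta+o(1)\big)\kappa<0 .$$
This is impossible for a positive function that tends to $0$ at $-\infty$.

*Step 5 (selection of the speed).* By openness, some $c_1<c_0$ overshoots for all small $k_1,k_2$. For small $k_2$ we also have $P<\mu$ on $(0,c_1]$. By (A-8), small speeds have no exit.

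Let $c_*>0$ be the infimum of those $c$ for which every speed in $(c,c_1]$ overshoots. By openness, $c_*$ does not overshoot.

As $c\downarrow c_*$, the exits stay bounded because $w(\infty)=P<\mu$. Let $\ell$ be a limit point of them. At $c_*$ we have $w(\ell)\ge\mu$, with equality if $\ell>0$. By continuous dependence, the solution continued from $-\ell$ with $\chi=1$ has $\kappa\ge0$ as long as $\Theta>0$.

On this range $\kappa$ and $\kappa'$ cannot vanish together. At such a point $W'=0$ and $N_2=W=\mu\sin\Theta$, so
$$\beta\kappa''=-N_2'=G_2-\mu\sin\Theta\le(P-\mu)\sin\Theta<0 .$$
This would make $\kappa$ negative immediately to the left. Therefore $\kappa>0$ for $\xi<-\ell$ as long as $\Theta>0$.

Moreover, if $w(\ell)=\mu$, then $w'(\ell)=-\beta\kappa'(-\ell)>0$. The function $e^yw'(y)$ is affine, and it is eventually negative because $w(\infty)<\mu$. So it is positive on $[0,\ell]$. Thus $\ell$ is an exit in every case.

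Since $c_*$ does not overshoot, $\Theta$ stays positive and tends to some $\theta_-\in[0,\frac\pi2)$. By (A-7),
$$0\le\lim_{\xi\to-\infty}\beta\kappa=G_2(\theta_-)-\mu\sin\theta_-\le(P-\mu)\sin\theta_- .$$
Hence $\theta_-=0$.

Finally, $\cos\Theta$ is positive for $\xi<-\ell$ and negative for $\xi>0$. So $[-\ell,0]$ is exactly the closest set, and $\chi$ is admissible in (3). The remaining assertions follow from the form of the ansatz. ∎
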